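\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathrm F}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}

\title{Bernstein's Inequality for Self-Adjoint Operators\\ and the Spectrum of the Variance Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a sum of independent centered self-adjoint random matrices of norm at most $U$, let $\sigma^2=\|\E S^2\|$, and let $r$ be the effective rank of $\E S^2$.
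The dimension-free Bernstein inequality bounds $\E\|S\|$ by a multiple of $\sigma\sqrt{\log 2r}+U\log 2r$.
We show that $\log 2r$ in the first term can be replaced by
$q=\max\{1,\max_k \log k/\log(e\sigma^2/\mu_k)\}$,
where $\mu_1\geq\mu_2\geq\dots$ are the singular values of the map $B\mapsto \E\, SBS$.
The index $q$ is always $O(\log 2r)$.
It stays bounded for Wigner matrices and for quantum expanders with polynomially small second singular value, where the effective rank gives no gain.
For Gaussian matrices the bound reads $C\sigma\sqrt q$, and up to an absolute constant it equals the worst case under any prescribed positive bounds on the $\mu_k$.
A companion inequality extends the operator norm bound of Lata{\l}a, van Handel and Youssef to correlated entries.

\medskip
\noindent\textbf{Keywords:} Bernstein's inequality, random matrix, effective rank, noncommutative Khintchine inequality, quantum expander.
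\end{abstract}

\section{Introduction}

Sums $S=X_1+\dots+X_n$ of independent centered self-adjoint $d\times d$ matrices describe the error of sample covariance estimators, randomized linear algebra routines and kernel methods.
The noncommutative Khintchine inequality \cite{LPP} and the matrix Bernstein inequality \cite{AW,Tr12} control $\|S\|$ through $\sigma^2=\|V\|$, where $V=\E S^2$, at the price of a factor $\sqrt{\log d}$.
D.~Hsu, S.~Kakade and T.~Zhang \cite{HKZ} and S.~Minsker \cite{Min} replaced $d$ by the effective rank $r=\tr V/\|V\|$; see \cite{MR} for improved constants.
In particular, if $\|X_i\|\leq U$, then
\begin{equation}\label{eq:minsker}
\E\|S\|\leq C\bigl(\sigma\sqrt{\log 2r}+U\log 2r\bigr).
\end{equation}
The effective rank detects directions that carry little variance, but it says nothing about isotropic models.
A Wigner matrix and a diagonal Gaussian matrix both have $r=d$, and only the second one needs the logarithm.
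One would like a dimension factor that tells them apart.

For independent Gaussian entries, a dimension-free bound was found by R.~Lata{\l}a \cite{Lat}, and the exact order of the norm by R.~Lata{\l}a, R.~van Handel and P.~Youssef \cite{LvHY}.
For a general covariance, the works \cite{Tr18,BB,BBvH} moved the dimension into a correction term that is small when the summands behave freely.
A recent bound of this kind, due to A.~Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang \cite{BKNPW}, states for Gaussian $S$ that
\begin{equation}\label{eq:kappa}
\E\|S\|\leq 2\sigma+6\kappa\sqrt{\log d},
\end{equation}
where $\kappa^2$ is at most the norm of the covariance matrix of the entries.
Such bounds pass to independent sums by \cite{BvH,Tr26}.
In another direction, S.~Bahmani \cite{Bah} used the norm $\mu_1$ of the \emph{variance map} $\Phi(B)=\E\,SBS$.
For real Gaussian $S$ his bound is, up to a constant,
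\begin{equation}\label{eq:bahmani}
\E\|S\|\leq C\sigma\sqrt{\frac{\log 2d}{\log(e\sigma^2/\mu_1)}}.
\end{equation}
Isotropic models have $\mu_1=\sigma^2$, so \eqref{eq:bahmani} gains nothing for them.
A refinement in \cite{Bah} gives $\sigma\sqrt{\log\log d}$ for the Gaussian orthogonal ensemble.

We determine what the whole spectrum of $\Phi$ says about the norm.
Let $\mu_1\geq\mu_2\geq\dots$ be the singular values of $\Phi$ with respect to the Frobenius inner product.
Under the assumptions of \eqref{eq:minsker}, we prove that
\begin{equation}\label{eq:intro}
\E\|S\|\leq C\bigl(\sigma\sqrt q+U\log 2r\bigr),
\qquad
q=\max\Bigl\{1,\ \max_k\frac{\log k}{\log(e\sigma^2/\mu_k)}\Bigr\}.
\end{equation}
For Gaussian $S$ the second term is absent, so neither $d$ nor $r$ appears.
Up to constants, \eqref{eq:intro} contains \eqref{eq:minsker} and \eqref{eq:bahmani}, and it gives the correct order for both Wigner and diagonal Gaussian matrices.
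If $V=\sigma^2I$, then $\Phi/\sigma^2$ is a quantum channel and $q$ is at most a multiple of its $L^2$ mixing time.
This removes the logarithm from the variance term for all expanders with $\mu_2\leq d^{-\varepsilon}\sigma^2$, including some for which $\kappa=\sigma$.

The index $q$ is optimal in the following sense: under any prescribed positive bounds on the $\mu_k$, the supremum of $\E\|S\|$ over Gaussian matrices is of order $\sigma\sqrt q$.
In infinite dimensions, such bounds force a Gaussian operator with bounded variance to be bounded exactly when they place $\Phi$ in some Schatten class.
The same method gives a bound in terms of the eigenvalues of the entry covariance, which extends the operator norm theorem of \cite{LvHY} to correlated entries.
Our optimality statements concern the worst case over a class and not each individual matrix, and they do not cover the term $U\log 2r$.
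We also do not recover the sharp leading constants of \cite{BBvH,BKNPW}.

As in \cite{BKNPW}, we view $S$ as a multiplication operator on polynomials of low degree.
That paper controls the resulting creation operator through a single overlap.
We control it through long chains of overlaps, which can be small when each link is large.
The reduction to chains uses the interpolation idea of \cite{SBT}.
The dimension is then removed by cutting the space into blocks of doubly exponential size.
This is modeled on \cite{LvHY}, but our blocks are built from the eigenvectors of $\Phi$ instead of coordinates.

Section~\ref{sec:prelim} collects notation and tools.
Section~\ref{sec:main} contains the inequalities and their optimality, and Section~\ref{sec:examples} treats two examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notation}

We write $\|\cdot\|$ and $\|\cdot\|_\F$ for the operator and Frobenius norms, $|\cdot|$ for the norm of a vector, $\bar A$ for the entrywise conjugate and $\preceq$ for the semidefinite order.
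Projections are orthogonal, $a\vee b=\max(a,b)$, and $C,c>0$ are absolute constants that may change from line to line.
The Hermitian dilation of a rectangular matrix $Z$ is
$\mathcal H(Z)=\left(\begin{smallmatrix}0&Z\\ Z^*&0\end{smallmatrix}\right)$.
We put $\vect B=\sum_{a,b}B_{ab}\,e_a\otimes e_b$, so that $(A_1\otimes\bar A_2)\vect B=\vect(A_1BA_2^*)$.
If $K$ acts on $\C^d\otimes\C^d$, then $K_{st}$ denotes $K$ acting on a higher tensor power, with its first leg on factor $s$ and its second leg on factor $t$.

Let $X_1,\dots,X_n\in\C^{d\times d}$ be independent, bounded, centered and self-adjoint, and let $S=\sum_iX_i$.
We work on a product probability space on which $X_i$ depends only on the $i$-th coordinate.
Let $\mathcal E_i$ be the space of centered square integrable complex functions of that coordinate, and let $\mathcal E=\bigoplus_i\mathcal E_i$.
Orthonormalizing the real and imaginary parts of the entries of each $X_i$ gives
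\begin{equation}\label{eq:expansion}
S=\sum_{\alpha}\xi_\alpha A_\alpha .
\end{equation}
Here the sum is finite, the $A_\alpha$ are deterministic and self-adjoint, the $\xi_\alpha$ are real and orthonormal, and $X_i$ is the subsum over $\xi_\alpha\in\mathcal E_i$.
The variance map, its matrix and the variance are
\[
\Phi(B)=\E\,SBS=\sum_\alpha A_\alpha BA_\alpha,\qquad
K=\sum_\alpha A_\alpha\otimes\bar A_\alpha,\qquad V=\Phi(I).
\]
The map $\Phi$ is self-adjoint for the Frobenius inner product and preserves self-adjoint matrices, so it has an orthonormal basis of self-adjoint eigenvectors.
Its singular values are $\mu_1\geq\mu_2\geq\dots$.
The eigenvalues of the covariance matrix $\E\,\vect S\,(\vect S)^*$ are $v_1^2\geq v_2^2\geq\dots$.
Both sequences are continued by zeros.
The covariance matrix and $K$ have the same entries in different positions, hence
\begin{equation}\label{eq:HS}
\sum_k\mu_k^2=\sum_kv_k^4\leq(\tr V)^2 .
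\end{equation}
For a projection $P$, we expand $PSP$ with the same $\xi_\alpha$ and the coefficients $PA_\alpha P$.
Its variance is $P\Phi(P)P\preceq PVP$.

\begin{definition}
The \emph{mixing index} of a nonincreasing sequence $\mu=(\mu_k)$ in $[0,\sigma^2]$, where $\sigma>0$, is
\[
q(\mu,\sigma)=1\vee\sup_{k:\,\mu_k>0}\frac{\log k}{\log(e\sigma^2/\mu_k)} .
\]
When finite, it is the least $q\geq1$ such that $\mu_k\leq e\sigma^2k^{-1/q}$ for all $k$.
\end{definition}

Since $k\mu_k^s\leq\sum_j\mu_j^s$, we have for every $s\geq1$
\begin{equation}\label{eq:qs}
q(\mu,\sigma)\leq s\vee\log\sum_k(\mu_k/\sigma^2)^s .
\end{equation}

\subsection{Tools from linear algebra and probability}

\begin{fact}\label{fact:cs}
For rectangular matrices $A_\alpha$, the map $B\mapsto\sum A_\alpha BA_\alpha^*$ has norm at most
$\|\sum A_\alpha A_\alpha^*\|^{1/2}\|\sum A_\alpha^*A_\alpha\|^{1/2}$ with respect to $\|\cdot\|_\F$.
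In particular, $\mu_1=\|K\|\leq\|V\|$.
\end{fact}
\begin{proof}
Apply the Cauchy--Schwarz inequality to $\sum_\alpha\tr[(B'A_\alpha)(BA_\alpha^*)]$.
\end{proof}

\begin{fact}\label{fact:overlap}
Let $f=\vect F$ and $g=\vect G$ have norm at most $1$.
Then $\|(ff^*)_{12}(gg^*)_{32}\|\leq\|F\|\,\|G\|$.
\end{fact}
\begin{proof}
The product is $f_{12}\,(f_{12}^*g_{32})\,g_{32}^*$.
The outer factors are contractions.
The middle factor sends $x$ in the first copy of $\C^d$ to $GF^*x$ in the third.
\end{proof}

\begin{fact}[{cf.\ \cite[Proposition 1.3]{BKNPW}}]\label{fact:W}
For self-adjoint $A_\alpha$ and index sets $J,J'$, let
$W(J,J')=\sum_{\alpha\in J,\beta\in J'}A_\alpha A_\beta\otimes e_\beta e_\alpha^*$.
Then $\|W(J,J')\|^2\leq\|\sum_{J}A_\alpha^2\|\,\|\sum_{J'}A_\beta^2\|$.
If $\|\sum_Jz_\alpha A_\alpha\|_\F\leq v|z|$ for all complex vectors $z$, then $\|W(J,J)\|\leq v^2$.
\end{fact}
\begin{proof}
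We have $\dotp{u}{W(J,J')w}=\sum\dotp{A_\alpha u_\beta}{A_\beta w_\alpha}$, and Cauchy--Schwarz gives the first claim.
For the second, $W(J,J)$ is self-adjoint.
With $B_a=\sum_J(u_\alpha)_aA_\alpha$, its quadratic form at $u$ equals $\sum_{a,b,c}(B_a)_{bc}\overline{(B_b)_{ac}}$.
The modulus of this sum is at most $\sum_a\|B_a\|_\F^2\leq v^2|u|^2$.
\end{proof}

The next statement is a case of the multivariate Golden--Thompson inequality of \cite{SBT}. We include the short proof.

\begin{fact}\label{fact:lines}
Let $\Pi_1,\dots,\Pi_p$ be projections on a Hilbert space and let $y>1$.
With products taken in increasing order,
\[
y^{\|\Pi_1+\dots+\Pi_p\|}\leq M:=\sum_{J\subseteq\{1,\dots,p\}}(y+1)^{|J|}\Bigl\|\prod_{a\in J}\Pi_a\Bigr\| .
\]
\end{fact}
\begin{proof}
The function $H(z)=\prod_a\bigl(I+(y^z-1)\Pi_a\bigr)$ is entire, and it is bounded on $0\leq\operatorname{Re}z\leq1$.
It is unitary for $\operatorname{Re}z=0$ and has norm at most $M$ for $\operatorname{Re}z=1$.
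The three lines theorem gives $\|H(s)\|\leq M^s$ for $0<s<1$.
As $s\downarrow0$, we have $\|H(s)\|=1+s\|\sum_a\Pi_a\|\log y+O(s^2)$. Comparing the terms of order $s$ proves the claim.
\end{proof}

\begin{fact}\label{fact:KR}
Assume $\|X_i\|\leq U$ and put $\sigma_*^2=\sup_{|x|=1}\E\dotp{x}{Sx}^2$.
Then for $t>0$,
\[
\mathbb P\bigl(\|S\|>2\,\E\|S\|+\sigma_*\sqrt{2t}+4Ut\bigr)\leq e^{-t}.
\]
\end{fact}
\begin{proof}
By \cite[Theorem 1.1]{KR}, $\mathbb P(\|S\|\geq\E\|S\|+x)\leq\exp(-x^2/(2w+3Ux))$ with $w=\sigma_*^2+2U\E\|S\|$.
Take $x=\sqrt{2wt}+3Ut$ and use $2\sqrt{Ut\,\E\|S\|}\leq\E\|S\|+Ut$.
\end{proof}

\section{Main results}\label{sec:main}

We treat self-adjoint sums first. The rectangular, Gaussian and infinite-dimensional statements are derived from this case.

\begin{theorem}\label{th:main}
Let $X_1,\dots,X_n\in\C^{d\times d}$ be independent self-adjoint random matrices with $\E X_i=0$ and $\|X_i\|\leq U$ almost surely, and let $S=\sum_iX_i$.
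Let $\sigma>0$ and $r\geq1$ satisfy $\|\E S^2\|\leq\sigma^2$ and $\tr\E S^2\leq r\sigma^2$.
Let $q=q(\mu,\sigma)$, where $\mu$ is the sequence of singular values of $B\mapsto\E\,SBS$.
Then
\begin{equation}\label{eq:main}
\E\|S\|\leq C\bigl(\sigma\sqrt q+U\log 2r\bigr).
\end{equation}
Moreover, for every $t>0$, with probability at least $1-e^{-t}$,
\[
\|S\|\leq C\bigl(\sigma\sqrt q+U\log 2r\bigr)+\sigma_*\sqrt{2t}+4Ut .
\]
\end{theorem}

\begin{remark}
By \eqref{eq:HS} and \eqref{eq:qs} with $s=2$,
\[
q\leq 2\vee 2\log r_2,\qquad r_2:=\frac{(\sum_kv_k^4)^{1/2}}{\sigma^2}\leq\frac{\sum_kv_k^2}{\sigma^2}\leq r .
\]
So already this choice of $s$ replaces the trace of the entry covariance in \eqref{eq:minsker} by its Frobenius norm.
A Wigner matrix has $r_2\leq\sqrt2$ and $r=d$.
Larger $s$ is needed for expanders.
If $V=\sigma^2I$ and $(\Phi/\sigma^2)^j$, $j\geq1$, is within Frobenius distance $1$ of the projection onto multiples of $I$, then \eqref{eq:qs} gives $q\leq2j$.
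This is the comparison with the mixing time mentioned in the introduction.
\end{remark}

The proof rests on three lemmas.
For $1\leq a\leq p$, let $R_a:\C^d\otimes\mathcal E^{\otimes(p-1)}\to\C^d\otimes\mathcal E^{\otimes p}$ insert a factor in position $a$:
\[
R_a(x\otimes f_1\otimes\dots\otimes f_{p-1})
=\sum_\alpha A_\alpha x\otimes f_1\otimes\dots\otimes f_{a-1}\otimes\xi_\alpha\otimes f_a\otimes\dots\otimes f_{p-1}.
\]
Then $R_a^*R_a=V\otimes I$. Define
\[
\gamma_p(S)=\Bigl\|\sum_{a=1}^pR_aR_a^*\Bigr\|=\bigl\|(R_a^*R_b)_{a,b\leq p}\bigr\| .
\]
This quantity is nondecreasing in $p$, and $\gamma_p(S)\leq p\|V\|$.
The first lemma adapts the method of \cite{BKNPW} to bounded summands.

\begin{lemma}\label{lem:moment}
Assume $\|X_i\|\leq U$. If $g\geq\gamma_p(S)$ and $\tr V\leq e^pg$, then
\[
(\E\|S\|^{2p})^{1/2p}\leq\sqrt e\,(2\sqrt g+Up).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
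\end{proof}

The second lemma bounds $\gamma_p$ when two copies of $K$ that share one leg are nearly orthogonal.

\begin{lemma}\label{lem:chain}
Assume $\|V\|\leq1$, $\tr V\leq e^p$ and $\|K_{12}K_{32}\|\leq\delta$, where $0<\delta\leq1$. Then
\[
\gamma_p(S)\leq2+\frac{7p}{\log(e/\delta)} .
\]
\end{lemma}
\begin{proof}
For multi-indices $\alpha,\beta$ of length $j\geq1$, put
\[
A(\alpha,\beta)=A_{\alpha_1}A_{\beta_1}\cdots A_{\alpha_j}A_{\beta_j},\qquad
W_j=\sum_{\alpha,\beta}A(\alpha,\beta)\otimes e_\beta e_\alpha^* .
\]
Let $a_1,\dots,a_{j+1}$ be distinct.
The product $(R_{a_1}^*R_{a_2})\cdots(R_{a_j}^*R_{a_{j+1}})$ pairs the input factor in position $a_t$ with $\xi_{\alpha_t}$ and places $\xi_{\beta_t}$ in position $a_{t+1}$, for $t=1,\dots,j$.
No inserted factor is removed later, because the positions are distinct.
Up to relabeling factors, tensoring with an identity and extending by zero, this operator is $W_j$. Hence
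\begin{equation}\label{eq:chain}
\|(R_{a_1}^*R_{a_2})\cdots(R_{a_j}^*R_{a_{j+1}})\|=\|W_j\| .
\end{equation}

We bound $\|W_j\|^4$ by
\[
\tr(W_jW_j^*)^2=\sum_{\alpha,\alpha',\beta,\beta'}
\tr\bigl[A(\alpha,\beta)A(\alpha,\beta')^*A(\alpha',\beta')A(\alpha',\beta)^*\bigr].
\]
For any matrices,
$\tr(Z_1Z_2^*Z_3Z_4^*)=\dotp{u}{(Z_1\otimes\bar Z_2\otimes Z_3\otimes\bar Z_4)w}$, where
\[
u=\sum_{a,b}e_a\otimes e_b\otimes e_b\otimes e_a,\qquad
w=\sum_{a,b}e_a\otimes e_a\otimes e_b\otimes e_b .
\]
The sums over $\alpha_t,\alpha_t'$ produce $\mathcal A=K_{12}K_{34}$, and the sums over $\beta_t,\beta_t'$ produce $\mathcal B=K_{14}K_{32}$.
Both operators are self-adjoint, so
\[
\tr(W_jW_j^*)^2=\dotp{u}{(\mathcal A\mathcal B)^jw}
=\dotp{\mathcal Au}{(\mathcal B\mathcal A)^{j-1}\mathcal Bw}.
\]
By Fact~\ref{fact:cs}, $\|\mathcal B\mathcal A\|\leq\|K_{32}K_{12}\|\leq\delta$.
By the triangle inequality, $|\mathcal Au|$ and $|\mathcal Bw|$ are at most
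$\sum_{\alpha_1,\alpha_1'}\|A_{\alpha_1}A_{\alpha_1'}\|_\F^2=\tr V^2\leq e^p$.
Therefore
\begin{equation}\label{eq:Wj}
\|W_j\|\leq e^{p/2}\delta^{(j-1)/4}.
\end{equation}

Next, enlarge the common target space of the contractions $R_a$ by $p$ orthogonal copies of their domain.
Set $\tilde R_ax=R_ax\oplus(I-R_a^*R_a)^{1/2}x$, with the second component in the $a$-th copy.
Each $\tilde R_a$ is an isometry, and $\tilde R_a^*\tilde R_b=R_a^*R_b$ for $a\neq b$.
The $\Pi_a=\tilde R_a\tilde R_a^*$ are projections, and $\sum_aR_aR_a^*$ is a compression of their sum.
By \eqref{eq:chain} and \eqref{eq:Wj}, a product of $j\geq2$ distinct $\Pi_a$ has norm at most $e^{p/2}\delta^{(j-2)/4}$.
The same bound holds trivially for $j=0,1$.
Fact~\ref{fact:lines} with $y=(e/\delta)^{1/4}$ now gives
\[
(e/\delta)^{\gamma_p(S)/4}\leq e^{p/2}\delta^{-1/2}\bigl(1+(y+1)\delta^{1/4}\bigr)^p\leq\delta^{-1/2}e^{7p/4},
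\]
where we used $2+e^{1/4}\leq e^{5/4}$. Taking logarithms finishes the proof.
\end{proof}

The hypothesis of Lemma~\ref{lem:chain} typically holds with a small $\delta$ only after a subspace has been discarded, and $\delta$ improves as more is discarded.
The third lemma combines these estimates without any loss in the number of scales.
Fix self-adjoint matrices $F_1,F_2,\dots$ with $\|F_k\|_\F\leq1$.
For $D\geq1$, call a projection $P$ \emph{$D$-flat} if $\|PF_kP\|\leq D^{-2}$ for all $k\leq D$.
Every projection is $1$-flat.

\begin{lemma}\label{lem:local}
Assume $\|X_i\|\leq U$, $\|V\|\leq1$ and $\tr V\leq r$, where $r\geq1$. Let $b\geq1$ and suppose that
\begin{equation}\label{eq:hyp}
\gamma_p(PSP)\leq b\Bigl(1+\frac p{\log(eD)}\Bigr)
\end{equation}
for all $D\geq1$, all integers $p\geq1$ and all $D$-flat projections $P$ with $\tr(PV)\leq e^p$.
Then $\E\|S\|\leq C(\sqrt b+U\log2r)$.
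\end{lemma}
\begin{proof}
Put $\ell=1\vee\log r$ and $D_l=\exp(6^l)$ for $l\geq0$.
Let $L\geq1$ be the least integer with $D_L\geq r$. Then $L\leq6^{L-1}\leq\ell$.

\emph{Step 1: the decomposition.}
We construct projections $0=Q_0\preceq Q_1\preceq\dots\preceq Q_{L-1}$ with $\rank Q_l\leq D_l$.
Given $Q_l$, let $Q_{l+1}$ project onto the span of
\begin{itemize}
\item the range of $Q_l$;
\item the eigenvectors of $F_k$, $k\leq D_l$, whose eigenvalues exceed $D_l^{-2}$ in modulus;
\item the eigenvectors of $\Phi(Q_l)$ whose eigenvalues exceed $D_l^{-2}$.
\end{itemize}
We have $\|F_k\|_\F\leq1$, $\Phi(Q_l)\succeq0$ and $\tr\Phi(Q_l)=\tr(Q_lV)\leq D_l$.
So the span has dimension at most $D_l+D_l^5+D_l^3\leq D_{l+1}$.
Finally put $Q_L=I$, $P_l=Q_l-Q_{l-1}$ for $1\leq l\leq L$, and $P_0=P_{L+1}=0$. Then
\begin{equation}\label{eq:decomp}
S=T_{-1}+T_0+T_1+Y+Y^*,\qquad T_s=\sum_{l=1}^LP_{l+s}SP_l,\qquad Y=\sum_{l=3}^LP_lSQ_{l-2}.
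\end{equation}

\emph{Step 2: the three central diagonals.}
Let $S_l=\hat P_lS\hat P_l$ with $\hat P_l=P_l+P_{l+1}$, $1\leq l\leq L$.
The blocks of $T_s$ have orthogonal domains and orthogonal ranges, so $\|T_s\|\leq\max_l\|S_l\|$.

Put $p_l=6^{l+1}\leq36\ell$.
Then $\tr(\hat P_lV)\leq D_{l+1}=e^{p_l}$.
This follows from the rank bound if $l+1<L$, and from $r\leq D_L$ otherwise.
For $l\geq2$ the projection $\hat P_l$ is orthogonal to $Q_{l-1}$, hence $D_{l-2}$-flat, while $\hat P_1$ is $1$-flat.
In both cases \eqref{eq:hyp} gives $\gamma_{p_l}(S_l)\leq217b$.
By Lemma~\ref{lem:moment},
\[
(\E\|S_l\|^{2p_l})^{1/2p_l}\leq h:=\sqrt e\,\bigl(2\sqrt{217b}+36U\ell\bigr).
\]
Markov's inequality and a union bound yield
\[
\E\max_l\|S_l\|\leq h\Bigl(2+\int_2^\infty\sum_{l\geq1}t^{-2p_l}\,dt\Bigr)\leq3h .
\]

\emph{Step 3: the variance of $Y$.}
For $3\leq l\leq L$, put
\[
H_l=\E\,(P_lSQ_{l-2})(P_lSQ_{l-2})^*=P_l\Phi(Q_{l-2})P_l .
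\]
Since $P_l$ is orthogonal to $Q_{l-1}$, the construction gives
\begin{equation}\label{eq:H}
\|H_l\|\leq D_{l-2}^{-2},\qquad\tr H_l\leq D_{l-2}.
\end{equation}
Consider the norm $\|Z\|_c=\|\E Z^*Z\|^{1/2}=\sup_{|x|=1}(\E|Zx|^2)^{1/2}$ on random matrices.
We have $\|S\|_c\leq1$.
Also $\|T_s\|_c\leq1$, because $\E T_s^*T_s=\sum_lP_l\Phi(P_{l+s})P_l\preceq I$.
By \eqref{eq:H}, $\|Y^*\|_c\leq\sum_l\|H_l\|^{1/2}\leq1$.
Solving \eqref{eq:decomp} for $Y$, we obtain $\|Y\|_c\leq5$.

\emph{Step 4: the norm of $Y$.}
Write $Y_{il}=P_lX_iQ_{l-2}$ and $Y_i=\sum_lY_{il}$. By orthogonality of the $P_l$,
\[
Y^*Y=\E Y^*Y+\sum_i\Theta_i+\sum_lZ_l,\qquad
\Theta_i=Y_i^*Y_i-\E Y_i^*Y_i,\qquad
Z_l=\sum_{i<j}(Y_{il}^*Y_{jl}+Y_{jl}^*Y_{il}).
\]
The terms of $Z_l$ are orthogonal in $L^2$. Hence, by \eqref{eq:H},
\[
\E\|Z_l\|_\F^2\leq4\sum_{i<j}\tr\bigl(\E Y_{il}Y_{il}^*\cdot\E Y_{jl}Y_{jl}^*\bigr)\leq2\tr H_l^2\leq2/D_{l-2},
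\]
and so $\sum_l\E\|Z_l\|\leq1$.

Next, $\|Y_i^*Y_i\|\leq\sum_l\|Y_{il}\|^2\leq\ell U^2$.
Thus the $\Theta_i$ are independent, centered and of norm at most $\ell U^2$, and
$\sum_i\E\Theta_i^2\preceq\ell U^2\,\E Y^*Y$.
The last matrix has norm at most $25\ell U^2$ by Step 3.
Its trace is at most $\ell U^2r$, because $\|Y\|_\F\leq\|S\|_\F$.
Lemma~\ref{lem:moment} with $p=\lceil\ell\rceil$ and $g=25p\ell U^2$ gives
$\E\|\sum_i\Theta_i\|\leq C(U\ell+U^2\ell^2)$.
Altogether $\E\|Y\|^2\leq C(1+U\ell)^2$.
Together with Step 2 and \eqref{eq:decomp}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By scaling we may take $\sigma=1$.
Let $F_k$ be orthonormal self-adjoint eigenvectors of $\Phi$ with eigenvalues $\lambda_k$, $|\lambda_k|=\mu_k$, and put $F_k=0$ for $k>d^2$.
We verify \eqref{eq:hyp}.

Let $P$ be $D$-flat with $\tr(PV)\leq e^p$, and put $f_k=\vect(PF_kP)$.
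The matrix of the variance map of $PSP$ is
\[
K^P=(P\otimes\bar P)K(P\otimes\bar P)=K'+K'',\qquad
K'=\sum_{k\leq D}\lambda_kf_kf_k^*,\quad K''=\sum_{k>D}\lambda_kf_kf_k^* .
\]
Both $K'$ and $K''$ are compressions of spectral parts of $K$.
Hence $\|K^P\|,\|K'\|\leq1$ and $\|K''\|\leq\mu_{\lfloor D\rfloor+1}\leq eD^{-1/q}$.
By Fact~\ref{fact:overlap} and flatness,
\[
\|K'_{12}K'_{32}\|\leq\Bigl(\sum_{k\leq D}\|PF_kP\|\Bigr)^2\leq D^{-2}.
\]
Since $K^P_{12}K^P_{32}=K''_{12}K^P_{32}+K'_{12}K''_{32}+K'_{12}K'_{32}$, we conclude that
\[
\|K^P_{12}K^P_{32}\|\leq\delta:=\min(1,7D^{-1/q}).
\]
This $\delta$ satisfies $\log(e/\delta)\geq1\vee(q^{-1}\log D-1)\geq\log(eD)/(3q)$.
Lemma~\ref{lem:chain} therefore gives $\gamma_p(PSP)\leq2+21qp/\log(eD)$, so \eqref{eq:hyp} holds with $b=21q$.
Lemma~\ref{lem:local} yields \eqref{eq:main}, and the tail bound follows from Fact~\ref{fact:KR}.
\end{proof}

For rectangular matrices it is convenient to allow summands that are not centered.

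\begin{corollary}\label{cor:rect}
Let $X_1,\dots,X_n\in\C^{d_1\times d_2}$ be independent with $\|X_i\|\leq U$.
Let $\sigma>0$ and $r\geq1$ satisfy
$\|\sum\E X_iX_i^*\|\vee\|\sum\E X_i^*X_i\|\leq\sigma^2$ and $\sum\E\|X_i\|_\F^2\leq r\sigma^2$.
Let $\mu$ be the sequence of singular values of $B\mapsto\sum\E X_iBX_i^*$. Then
\[
\E\Bigl\|\sum_i(X_i-\E X_i)\Bigr\|\leq C\bigl(\sigma\sqrt{q(\mu,\sigma)}+U\log2r\bigr).
\]
\end{corollary}
\begin{proof}
Let $\omega_i=(\varepsilon_i+\sqrt{-1}\,\varepsilon_i')/\sqrt2$, with independent random signs $\varepsilon_i,\varepsilon_i'$.
By symmetrization and Jensen's inequality, the left side is at most $2\sqrt2\,\E\|\sum_i\mathcal H(\omega_iX_i)\|$.
Since $\E\omega_i^2=0$, the variance map of this sum vanishes on the off-diagonal blocks.
On the diagonal blocks it acts by the given map and its adjoint.
Its $k$-th singular value is therefore $\mu_{\lceil k/2\rceil}\leq2e\sigma^2k^{-1/q(\mu,\sigma)}$.
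Apply Theorem~\ref{th:main} with $2\sigma^2$ in place of $\sigma^2$.
\end{proof}

\subsection{Gaussian matrices and optimality of the mixing index}

A centered self-adjoint Gaussian matrix has the form \eqref{eq:expansion} with independent standard normal $\xi_\alpha$.
We define $\Phi$, $V$, $\mu_k$ and $v_k$ as before.

\begin{theorem}\label{th:gauss}
\textup{(a)} For every centered self-adjoint Gaussian matrix $S$, every $\sigma>0$ with $\sigma^2\geq\|V\|$ and every $s\geq1$,
\[
\E\|S\|\leq C\sigma\sqrt{q(\mu,\sigma)},\qquad
\E\|S\|\leq C\sqrt s\,\Bigl(\|V\|^{1/2}+\Bigl(\sum_k\mu_k^s\Bigr)^{1/2s}\Bigr).
\]
\textup{(b)} Let $1\geq m_1\geq m_2\geq\dots>0$.
Let $\mathcal G(m)$ be the class of centered self-adjoint Gaussian matrices, with complex entries and of any size, such that $\|V\|\leq1$ and $\mu_k\leq m_k$ for all $k$. Then
\[
\tfrac14\sqrt{q(m,1)}\leq\sup_{S\in\mathcal G(m)}\E\|S\|\leq C\sqrt{q(m,1)} .
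\]
\end{theorem}

For independent entries, the case $s=2$ of (a) is the Gaussian inequality of \cite{Lat}.
The lower bound uses creation operators on symmetric tensors.
Their antisymmetric counterparts are a known source of extremal examples \cite{HI}.

\begin{lemma}\label{lem:example}
For every $0<\lambda\leq1$ and every integer $j\geq0$ there is a centered self-adjoint Gaussian matrix $S_{j,\lambda}$ with
\[
\|V\|\leq1,\qquad\mu_1\leq\lambda,\qquad\rank\Phi\leq2\vee(e/\lambda)^{3j},\qquad\E\|S_{j,\lambda}\|\geq\tfrac12\sqrt{j+1}.
\]
If $j\geq1$, its size is at most $(e/\lambda)^{4j}$.
\end{lemma}
\begin{proof}
Put $N=\lceil(j+1)/\lambda^2\rceil$.
Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$ in $x_1,\dots,x_N$.
Give it the inner product in which monomials are orthogonal and $x^\nu$ has squared norm $\nu_1!\cdots\nu_N!$.
Multiplication by $x_a$ is then adjoint to $\partial/\partial x_a$.
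Let $z_1,\dots,z_N$ be independent standard complex Gaussian variables, and let $h=\sum z_ax_a$.
Define $Z:\mathcal P_j\to\mathcal P_{j+1}$ by $Zf=hf/\sqrt{N+j}$, and let $S_{j,\lambda}=\mathcal H(Z)$.

Euler's identity gives $\E Z^*Z=I$ and $\E ZZ^*=\frac{j+1}{N+j}I\preceq\lambda^2I$.
Since $\E z_az_b=0$, the map $\Phi$ consists only of $B\mapsto\E ZBZ^*$ and its adjoint.
Hence $\mu_1\leq\lambda$ by Fact~\ref{fact:cs}.

To count the rank, note that $B\mapsto\E ZBZ^*$ acts on a space of dimension $(\dim\mathcal P_j)^2$.
For $j=0$ this gives $\rank\Phi\leq2$.
For $j\geq1$,
\[
\dim\mathcal P_j=\binom{N+j-1}j\leq(3e/\lambda^2)^j,\qquad
\dim\mathcal P_{j+1}\leq2\lambda^{-2}\dim\mathcal P_j .
\]
So the size is at most $(e/\lambda)^{4j}$ and $\rank\Phi\leq2(3e/\lambda^2)^{2j}\leq(e/\lambda)^{5j}$.

The polynomial $h^j$ has squared norm $j!\,|z|^{2j}$. Applying $Z$ to it gives
\begin{equation}\label{eq:Zlower}
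\|Z\|\geq\sqrt{\frac{j+1}{N+j}}\,|z| .
\end{equation}
By H\"older's inequality, $\E|z|\geq(\E|z|^2)^{3/2}(\E|z|^4)^{-1/2}=N/\sqrt{N+1}$.
Since $N\geq j+1$, it follows that
$(\E\|Z\|)^2\geq(j+1)^3/((2j+1)(j+2))\geq\frac49(j+1)$.

Finally, to reach the rank bound in the statement, we run this construction with degree $j'=\lfloor3j/5\rfloor$ in place of $j$, and take the result as $S_{j,\lambda}$.
Then $\rank\Phi\leq2\vee(e/\lambda)^{3j}$.
The size is at most $(e/\lambda)^{4j}$ when $j\geq1$; for $j'=0$ it is $1+N\leq3\lambda^{-2}$.
If $j'=0$, then $j\leq1$ and $(\E\|Z\|)^2\geq\frac12\geq\frac14(j+1)$.
If $j'\geq1$, then $j+1\leq\frac{5j'+7}3$, and we use the two bounds above as follows.
For $j'\geq5$, we have $\frac49(j'+1)\geq\frac{5j'+7}{12}\geq\frac14(j+1)$.
For $j'=2,3,4$, we have $j+1\leq5,7,9$ respectively, and $(j'+1)^3/((2j'+1)(j'+2))$ equals $\frac{27}{20},\frac{64}{35},\frac{125}{54}$, which exceed $\frac54,\frac74,\frac94$.
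For $j'=1$, we have $j\in\{2,3\}$, and we take $N=\lceil3/\lambda^2\rceil$ instead.
Then $(\E\|Z\|)^2\geq2N^2/(N+1)^2\geq1$, the rank is at most $2N^2\leq(e/\lambda)^6$, and the size is at most $2N^2$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
The sums $n^{-1/2}\sum_{i\leq n}\sum_\alpha\varepsilon_{i\alpha}A_\alpha$, with independent signs, have the same variance map as $S$ and converge to $S$ in distribution.
Their summands have norm $O(n^{-1/2})$.
Theorem~\ref{th:main} and Fatou's lemma give the first inequality in (a).
For the second, take $\sigma^2=\|V\|\vee(\sum\mu_k^s)^{1/s}$ and use \eqref{eq:qs}.

The upper bound in (b) follows from (a).
For the lower bound, fix $k\geq2$ and put $j=\lfloor\log k/(3\log(e/m_k))\rfloor$.
The variance map of $S_{j,m_k}$ has rank at most $k$ and norm at most $m_k$, so $S_{j,m_k}\in\mathcal G(m)$.
Its expected norm is at least
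\[
\frac12\Bigl(1\vee\frac{\log k}{3\log(e/m_k)}\Bigr)^{1/2}.
\]
Take the supremum over $k$.
\end{proof}

\subsection{Inequality in terms of the covariance of the entries}

Lemma~\ref{lem:local} can also be applied with the eigenvectors of the covariance matrix.

\begin{theorem}\label{th:cov}
Under the assumptions of Theorem~\ref{th:main},
\[
\E\|S\|\leq C\Bigl(\sigma+\max_kv_k\sqrt{\log(k+1)}+U\log2r\Bigr).
\]
For a centered self-adjoint Gaussian matrix, the same holds without the last term.
\end{theorem}

\begin{remark}
If $S$ is real symmetric with independent Gaussian entries on and above the diagonal, the $v_k$ are the ordered standard deviations of the entries, up to a factor $\sqrt2$.
The middle term is then of order $\E\max_{a,b}|S_{ab}|$, and we recover the upper bound for the operator norm in \cite{LvHY}.
\end{remark}

\begin{proof}
After increasing $\sigma$ and rescaling, we may assume that $\sigma=1$ and $v_k^2\log(k+1)\leq1$ for all $k$.
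The diagonal blocks of $(R_a^*R_b)$ have norm at most $1$, and by \eqref{eq:chain} the others have norm $\|W_1\|$.
Thus $\gamma_p(PSP)\leq1+p\|W_1\|$, where $W_1$ is formed from the coefficients $PA_\alpha P$.

A real orthogonal change of the coefficients does not alter $\|W_1\|$.
Diagonalizing the Gram matrix $(\tr A_\alpha A_\beta)$, we may therefore assume that $A_k=v_kF_k$, where the nonzero $F_k$ are orthonormal and self-adjoint.
Let $P$ be $D$-flat for this sequence.
Then $\|\sum_{k\leq D}(PA_kP)^2\|\leq v_1^2D^{-3}$.
Split the indices at $D$ and apply both parts of Fact~\ref{fact:W}:
\[
\|W_1\|\leq v_{\lfloor D\rfloor+1}^2+2v_1D^{-3/2}\leq\frac C{\log(eD)} .
\]
So \eqref{eq:hyp} holds with an absolute constant $b$, and Lemma~\ref{lem:local} applies.
The Gaussian case follows by the limit used for Theorem~\ref{th:gauss}.
\end{proof}

\subsection{Extensions to operators on a Hilbert space}

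Let $\mathbb H$ be a separable Hilbert space with a fixed orthonormal basis, and let $\Phi$ act on its Hilbert--Schmidt operators.
Compressing $S$ to the first $d$ basis vectors compresses $\Phi$ as well.
So it does not increase $\|V\|$, $\tr V$, $U$ or any $\mu_k$, while the norms of the compressions increase to $\|S\|$.
By monotone convergence, Theorem~\ref{th:main} and Corollary~\ref{cor:rect} hold for Hilbert--Schmidt summands on $\mathbb H$.

In the Gaussian case no trace condition is needed.
Let $A_1,A_2,\dots$ be self-adjoint operators on $\mathbb H$ with $\sum A_\alpha^2\preceq I$.
The series $\sum\xi_\alpha A_\alpha$ with independent standard normal $\xi_\alpha$ converges entrywise, and we call it a \emph{normalized Gaussian series}.
Its variance map is a contraction by Fact~\ref{fact:cs}, and we define $\mu_k$ by the min-max formula.

\begin{corollary}\label{cor:infinite}
Let $1\geq m_1\geq m_2\geq\dots>0$ and $\dim\mathbb H=\infty$. The following are equivalent.
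\begin{enumerate}
\item[\textup{(a)}] Every normalized Gaussian series with $\mu_k\leq m_k$ for all $k$ is almost surely a bounded operator.
\item[\textup{(b)}] $\sum_km_k^s<\infty$ for some $s<\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:qs} and the definition of $q$, condition (b) is equivalent to $q(m,1)<\infty$.
In that case Theorem~\ref{th:gauss}(a), applied to the compressions, gives (a).

Otherwise, choose $k_1\geq4$ and $k_{t+1}\geq2k_t$ so that
\[
j_t=\Bigl\lfloor\frac{\log(k_t/2)}{3\log(e/m_{k_t})}\Bigr\rfloor\to\infty,
\]
and put $k_0=0$.
Form the direct sum of independent matrices $S_{j_t,m_{k_t}}$.
Its variance map vanishes off the diagonal blocks.
On block $t$ it has rank at most $k_t/2$ and norm at most $m_{k_t}$.
The first $t-1$ blocks contribute rank at most $k_{t-1}$, so $\mu_k\leq m_{k_t}\leq m_k$ for $k_{t-1}<k\leq k_t$.
By \eqref{eq:Zlower}, the norms of the blocks tend to infinity in probability.
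The direct sum is therefore almost surely unbounded.
\end{proof}

\section{Examples: quantum expanders and covariance operators}\label{sec:examples}

When $V=I$, the effective rank equals $d$ and $\mu_1=1$.
The map $\Phi$ is called a quantum expander if $\mu_2$ is small; see \cite{Pis}.
The next result determines the worst case under this condition.

\begin{corollary}\label{cor:expander}
Let $0<\lambda\leq1$ and $q_0=1+\log d/\log(e/\lambda)$.
\begin{enumerate}
\item[\textup{(a)}] The supremum of $\E\|S\|$ over centered self-adjoint Gaussian $S\in\C^{d\times d}$ with $V=I$ and $\mu_2\leq\lambda$ lies between $c\sqrt{q_0}$ and $C\sqrt{q_0}$.
\item[\textup{(b)}] Let $G,G_1,\dots,G_n$ be i.i.d.\ unitary $d\times d$ matrices such that $\|\E\,GBG^*\|_\F\leq\lambda\|B\|_\F$ whenever $\tr B=0$. Then
\[
\E\Bigl\|\frac1n\sum_{i=1}^nG_i-\E G\Bigr\|\leq C\Bigl(\sqrt{\frac{q_0}n}+\frac{\log2d}n\Bigr).
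\]
\end{enumerate}
If $\lambda\leq d^{-\varepsilon}$ with $\varepsilon>0$, then $q_0\leq1+1/\varepsilon$.
\end{corollary}
\begin{proof}
There are at most $d^2$ nonzero singular values, so the mixing index is at most $2q_0$.
The upper bounds follow from Theorem~\ref{th:gauss} and from Corollary~\ref{cor:rect} with $\sigma^2=n$, $U=1$ and $r=d$.

For the lower bound, put $j=\lfloor\log d/(4\log(e/\lambda))\rfloor$.
Let $S'$ be $S_{j,\lambda}$ padded with zeros to size $d$ if $j\geq2$, and let $S'=0$ otherwise.
Then $\Delta=I-\E S'^2$ is nonnegative and nonzero.
Let $\Gamma$ be an independent GUE matrix with $\E\,\Gamma B\Gamma=(\tr B)I$, and set
\[
S=S'+(\tr\Delta)^{-1/2}\Delta^{1/2}\Gamma\Delta^{1/2}.
\]
The second summand has the rank one variance map $B\mapsto\Delta\tr(\Delta B)/\tr\Delta$.
Hence $V=I$ and $\mu_2\leq\lambda$.
By Jensen's inequality, $\E\|S\|\geq\E\|S'\|\geq\frac12\sqrt{j+1}$ if $j\geq2$.
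In all cases $\E\|S\|\geq\E|Se_1|\geq c$.
\end{proof}

\begin{remark}
For $j\geq2$ the matrix just constructed has $\kappa=1$ in \eqref{eq:kappa}, where $\kappa^2$ is the largest eigenvalue of $W_1$.
Indeed, the coefficients of $S'$ act on $\mathcal P_{j'}$, $j'\geq1$, as multiplications by linear forms $h_\alpha$.
Take $u_\alpha=h_\alpha f$ with $0\neq f\in\mathcal P_{j'-1}$, and $u_\alpha=0$ for the coefficients of $\Gamma$.
Since multiplications commute, $\dotp u{W_1u}=|u|^2$.
So the right sides of \eqref{eq:minsker}, \eqref{eq:kappa} and \eqref{eq:bahmani} are all at least of order $\sqrt{\log d}$, while the norm is of order $\sqrt{q_0}$.
\end{remark}

For sample covariance operators, the logarithm leaves the leading term at the cost of one scalar moment.

\begin{corollary}
Let $Y,Y',Y_1,\dots,Y_n$ be i.i.d.\ vectors in $\mathbb H$, not identically zero, with $|Y|^2\leq U$ almost surely.
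Put $\Xi=\E|Y|^2YY^*$ and $r=\tr\Xi/\|\Xi\|$. Then
\[
\E\Bigl\|\frac1n\sum_{i=1}^nY_iY_i^*-\E YY^*\Bigr\|
\leq C\Bigl(\frac{\|\Xi\|^{1/2}+(\E|\dotp Y{Y'}|^4)^{1/4}}{\sqrt n}+\frac{U\log2r}n\Bigr).
\]
\end{corollary}
\begin{proof}
For $X_i=Y_iY_i^*$, the map in Corollary~\ref{cor:rect} satisfies $\sum_k\mu_k^2=n^2\,\E|\dotp Y{Y'}|^4$.
With $\sigma^2=n\bigl(\|\Xi\|\vee(\E|\dotp Y{Y'}|^4)^{1/2}\bigr)$, inequality \eqref{eq:qs} gives $q\leq2$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:moment}}\label{app}

Let $\mathcal L$ be the space of square integrable $\C^d$-valued functions on the product probability space.
Let $\mathsf E_i$ integrate out the $i$-th coordinate, and put $\mathsf D_i=I-\mathsf E_i$.
These are commuting projections.
The Hoeffding decomposition is $\mathcal L=\bigoplus_k\mathcal L_k$, where $\sum_i\mathsf D_i=k$ on $\mathcal L_k$.
The space $\mathcal L_k$ is the closed span of the products $xf_1\cdots f_k$, with $x\in\C^d$ and the $f_t$ taken from distinct spaces $\mathcal E_i$.

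Regard $X_i$ as a multiplication operator on $\mathcal L$.
It commutes with $\mathsf E_j$ for $j\neq i$, and $\mathsf E_iX_i\mathsf E_i=0$. Therefore
\[
S=\mathsf S_++\mathsf S_+^*+\mathsf S_0,\qquad
\mathsf S_+=\sum_iX_i\mathsf E_i,\qquad\mathsf S_0=\sum_i\mathsf D_iX_i\mathsf D_i .
\]
The operator $\mathsf S_0$ preserves each $\mathcal L_k$ and satisfies $\pm\mathsf S_0\preceq U\sum_i\mathsf D_i$.
So it has norm at most $Uk$ on $\mathcal L_k$.

The operator $\mathsf S_+$ maps $\mathcal L_{k-1}$ to $\mathcal L_k$.
It sends $xf_1\cdots f_{k-1}$ to $\sum_\alpha(A_\alpha x)\,\xi_\alpha f_1\cdots f_{k-1}$, where the sum omits every $\xi_\alpha$ that lies in the same $\mathcal E_i$ as one of the $f_t$.
Since the $\mathcal E_i$ are orthogonal, the formula
\[
\iota_k(xf_1\cdots f_k)=\frac1{\sqrt{k!}}\sum_\pi x\otimes f_{\pi(1)}\otimes\dots\otimes f_{\pi(k)},
\]
with the sum over all permutations, defines an isometry from $\mathcal L_k$ into $\C^d\otimes\mathcal E^{\otimes k}$.
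Let $\Lambda$ project onto the tensors whose $k$ factors lie in distinct spaces $\mathcal E_i$.
Evaluating both sides on products shows that
\[
\iota_k\,\mathsf S_+f=k^{-1/2}\,\Lambda\sum_{a=1}^kR_a\,\iota_{k-1}f,\qquad f\in\mathcal L_{k-1}.
\]
The row operator $(R_1,\dots,R_k)$ has norm $\gamma_k(S)^{1/2}$, and here it is applied to $k$ copies of $\iota_{k-1}f$.
Hence $\|\mathsf S_+f\|_{\mathcal L}\leq\gamma_k(S)^{1/2}\|f\|_{\mathcal L}$.

The $\mathcal L_k$ are orthogonal and $\gamma_k(S)\leq g$ for $k\leq p$.
It follows that multiplication by $S$ raises the degree by at most one and has norm at most $h=2\sqrt g+Up$ on $\bigoplus_{k<p}\mathcal L_k$.
Apply it $p-1$ times to the functions $Se_a\in\mathcal L_1$:
\[
\E\|S\|^{2p}\leq\E\tr S^{2p}=\sum_{a=1}^d\E|S^pe_a|^2\leq h^{2p-2}\sum_{a=1}^d\E|Se_a|^2=h^{2p-2}\tr V\leq e^ph^{2p}.
\]
Taking the root of order $2p$ completes the proof. \qed

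\end{document}
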